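# The Exact Asymptotic Error of Non-interactive (t, n)-Incidence Counting without Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ owners holds a vector of $m$ bits and publishes one message that is $\epsilon$-differentially private with respect to each bit. Alaggan, Cunche and Minier [1] estimated the $(t,n)$-incidence counts from randomly flipped vectors. Their upper bound on the error grows exponentially with $n$, while their lower bound does not depend on $n$. We determine how much can be gained by changing both the estimator and the sanitization mechanism, when the owners share no randomness.

For fixed $n$ and $\epsilon$ and $m\to\infty$, we find the optimal worst-case mean squared error, including its leading constant. The result covers every statistic that is a sum over the $m$ positions of a fixed function of the $n$ bits. The optimum is attained by bit flipping plus two extra numbers per owner. For the incidence vector, plain bit flipping followed by matrix inversion can be improved by at most a fraction $1/(2n)$.

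The lower bound survives $(\epsilon,o(1))$-differential privacy and $(\log_2 m)/(n+2)-\omega(1)$ shared random bits. For small $\epsilon$ it fails once $O(n\log m)$ bits are shared. For pure privacy without shared randomness, we also give explicit finite-size lower bounds in which $n$ may grow with $m$.

## 1 Introduction

Arrange $n\ge2$ bit vectors as the rows $x_1,\dots,x_n$ of a matrix $x\in\{0,1\}^{n\times m}$. Write $\Phi_t$ for the number of columns $x_{\cdot j}$ that contain exactly $t$ ones, and $\boldsymbol\Phi=(\Phi_0,\dots,\Phi_n)$ for the *incidence vector*. When the rows describe sets, their intersection has size $\Phi_n$ and their union has size $m-\Phi_0$.

In the scheme of [1], each owner flips each bit with probability $(1-\eta)/2$, where $\eta=(e^\epsilon-1)/(e^\epsilon+1)$. The owners exchange no messages and share no coins. The incidence vector $\boldsymbol\Psi$ of the flipped matrix has mean $A\boldsymbol\Phi$ for a known matrix $A$. At constant failure probability, [1] states an upper bound $O(\eta^{-n}\sqrt{m\log(n+1)})$ on the additive error, and a lower bound $\Omega(\sqrt m/\log m)$ for $\epsilon<1$.

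An owner could do many things other than flip bits. It could release noisy sums, encode its vector, or correlate the noise across positions. We ask how much the best such mechanism gains.

### 1.1 Summary of Our Results

We treat every statistic
$$\Sigma_f(x)=\sum_{j=1}^m f(x_{\cdot j}),\qquad f:\{0,1\}^n\to\mathbb R^K .$$
We identify $f$ with its multilinear extension, and write $\partial_Sf$ for its mixed derivative in the variables of $S\subseteq[n]$. The *risk* of a protocol is its mean squared Euclidean error on its worst input. Put
$$\sigma^2=\frac{e^\epsilon}{(e^\epsilon-1)^2}=\frac{1-\eta^2}{4\eta^2}$$
and
$$V(f)=\max_P\ \mathbb E_{w\sim P}\Big[\sum_{|S|\ge2}\sigma^{2|S|}\|\partial_Sf(w)\|^2+\sigma^2\sum_{i=1}^n\big\|\partial_if(w)-\mathbb E_P[\partial_if\mid w_i]\big\|^2\Big],\tag{1}$$
where $P$ ranges over the distributions on $\{0,1\}^n$.

**Upper Bound.** For fixed $n,\epsilon,f$, a protocol without shared randomness has risk at most $V(f)m+O(m^{2/3})$ (Theorem 4.2).

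**Lower Bound.** Our main result is that, for fixed $n,\epsilon,f$, every non-interactive protocol without shared randomness has risk at least
$$(V(f)-o(1))\,m$$
(Theorem 5.8). The messages are arbitrary and the estimator may be biased. The bound also holds under $(\epsilon,o(1))$-differential privacy, and with a public seed that takes $o(m^{1/(n+2)})$ values.

**Incidence Counts.** For the whole vector $\boldsymbol\Phi$, the constant lies between $\Gamma_n-\sigma^2$ and $\Gamma_n$, where
$$\Gamma_n=\sum_{s=1}^n\binom ns\binom{2s}s\sigma^{2s}\ \sim\ \frac{\eta^{-2n}}{\sqrt{\pi n(1-\eta^2)}}\qquad(n\to\infty).\tag{2}$$
The estimator $A^{-1}\boldsymbol\Psi$ has risk exactly $\Gamma_nm$. For the $n$-wise inner product $\Phi_n$, the constant is within $n\sigma^2$ of $(1+\sigma^2)^n-1$.

**Finite Sizes.** Assume pure privacy and no shared randomness. For the alternating sum $\sum_t(-1)^t\Phi_t$, bit flipping has optimal risk up to a factor $1+o(1)$ whenever $m\eta^{2n}\to\infty$ and $\eta^n$ stays bounded away from 1 (Theorem 5.11). If $m\ge2^{24}$ and $\eta^{-n}\ge2^8$, every protocol has $\ell_1$ error $\Omega(\min\{m,\sqrt m\,\eta^{-n}\})$ for $\boldsymbol\Phi$ with probability more than $1/3$ on some input (Theorem 5.12).

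**The Role of Shared Randomness.** With $O(n\log m)$ shared bits, the risk for small $\epsilon$ drops from order $m\epsilon^{-2n}$ to $O(m\epsilon^{-2(n-1)})$ (Proposition 4.3). A lower bound proved with one fixed input distribution would also hold with shared randomness. Our hard distribution must therefore be built from the owners' mechanisms.

Section 2 defines the model and Section 3 reviews earlier work. Sections 4 and 5 prove the upper and lower bounds. Section 6 evaluates (1), and Section 7 concludes.

## 2 Background

### 2.1 Differential Privacy

**Definition 2.1 (Differential privacy [2]).** A mechanism $Q$ on $\{0,1\}^m$ is $(\epsilon,\delta)$-differentially private if $Q(E\mid y)\le e^\epsilon Q(E\mid y')+\delta$ for every event $E$ and all $y,y'$ that differ in one bit. Privacy is *pure* if $\delta=0$. We always take $\epsilon>0$.

**Definition 2.2 (Protocol).** In a non-interactive protocol with $N$ seeds, a public seed $r$ is uniform on $[N]$. Owner $i$ uses its own independent coins to send $a_i\sim Q_i^r(\cdot\mid x_i)$, where every $Q_i^r$ is $(\epsilon,\delta)$-differentially private. The analyst outputs $F^r(a_1,\dots,a_n)$. The risk is
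$$R=\max_x\frac1N\sum_r\mathbb E\|F^r-\Sigma_f(x)\|^2 .$$
The protocol is *private-coin* if $N=1$.

By Jensen's inequality, randomizing the analyst cannot lower the risk.

### 2.2 Matrix Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\circ$ for the entrywise product. We use two standard facts [3]: $\|X\circ Y\|\le\|X\|\|Y\|$, and $X\circ Y\succeq0$ whenever $X,Y\succeq0$ (the Schur product theorem).

## 3 Related Work

McGregor et al. [4] proved that a two-party inner product needs error $\Omega(\sqrt m/\log m)$ for bounded $\epsilon$, and $\Omega(\sqrt m)$ for small $\epsilon$. Haitner et al. [5] removed the logarithm for all bounded $\epsilon$. These bounds allow interaction, which ours do not. The $n$-party bound of [1] builds on [4] and uses uniform inputs. On such inputs the constant answer $\mathbb E\boldsymbol\Phi$ has mean squared error at most $m$, so they cannot reveal any growth in $n$.

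The closest exact result is due to Kairouz, Oh and Viswanath [6]. They prove that randomized response is optimal when each party holds a single bit. With long vectors an owner can combine positions, and both Algorithm 1 and Proposition 4.3 gain by doing so. We know of no earlier determination of the leading constant for arbitrary mechanisms in our model.

Chen et al. [7] prove lower bounds for distinct counting when each of many users holds one element. Hehir, Ting and Cormode [8] quantify the growth of noise when flipped sketches are merged. Work on noisy population recovery [9, 10] gives lower bounds with the flipping mechanism held fixed. For two servers with i.i.d. records, Chakraborty, Auddy and Cai [11, 12] obtain minimax rates. Their non-interactive estimators use noisy block means, and the squared error scales as $\epsilon^{-2}$. We show that on worst-case inputs, two private-coin owners must pay $\epsilon^{-4}$.

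Our proofs borrow several ideas. Choosing a perturbation after seeing the mechanisms is how Acharya, Canonne and Tyagi [13] separate private from public coins in distribution testing. Lemma 5.4 is a Bhattacharyya bound [14], and Lemma 5.6 uses the integration by parts behind the van Trees inequality [15]. Hadar et al. [16] apply that inequality to weakly correlated inputs under communication limits. The main new ingredient is the prior of Section 5.2. It correlates every subset of owners in directions fitted to their mechanisms, while leaving the law of each single owner's input unchanged.

## 4 Upper Bounds

Let $\tilde x$ be the flipped matrix, and put $y_{ij}=(\tilde x_{ij}-(1-\eta)/2)/\eta$. The errors $z_{ij}=y_{ij}-x_{ij}$ are independent, with mean $0$ and variance $\sigma^2$. Multilinearity gives
$$f(y_{\cdot j})-f(x_{\cdot j})=\sum_{S\ne\emptyset}\partial_Sf(x_{\cdot j})\prod_{i\in S}z_{ij}.\tag{3}$$

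**Proposition 4.1.** *The plug-in estimator $\Sigma_f(y)$ is unbiased and has risk $V_0(f)m$, where*
$$V_0(f)=\max_{w\in\{0,1\}^n}\sum_{S\neq\emptyset}\sigma^{2|S|}\|\partial_Sf(w)\|^2 .$$

*Proof.* The products in (3), over all pairs $(S,j)$, are centered and orthogonal. ∎

### 4.1 The Estimation Algorithm

**Intuition.** An owner knows its own errors $z_{ij}$, and can release two sums of them at negligible privacy cost. This cancels the part of the first-order error in (3) that the owner can predict from its own bits.

For functions $\lambda_i:\{0,1\}\to\mathbb R^K$, define
$$v_\lambda(w)=\sum_{|S|\ge2}\sigma^{2|S|}\|\partial_Sf(w)\|^2+\sigma^2\sum_i\|\partial_if(w)-\lambda_i(w_i)\|^2 .$$
Restrict the values of $\lambda$ to a closed ball containing all the vectors $\partial_if(w)$, and choose $\lambda$ to minimize $\max_wv_\lambda(w)$.

> **Algorithm 1** (for $m>\epsilon^{-3}$)
>
> 1. Owner $i$ flips its bits with budget $\epsilon'=\epsilon-m^{-1/3}$ and publishes $y_i$. Let $\eta'$ be the corresponding value of $\eta$.
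> 2. For $u=0,1$, owner $i$ publishes $Z_{iu}=\sum_{j:\,x_{ij}=u}(y_{ij}-u)+\mathrm{Laplace}(m^{1/3}/\eta')$.
> 3. The analyst outputs $\Sigma_f(y)-\sum_{i,u}\lambda_i(u)Z_{iu}$.

The messages do not depend on $f$, so one release serves all statistics.

### 4.2 Upper Bounding the Error

**Theorem 4.2.** *Algorithm 1 is a private-coin, pure $\epsilon$-differentially private protocol. For fixed $n,\epsilon,f$, its risk is at most $V(f)m+O(m^{2/3})$.*

*Proof.* With $y_i$ fixed, changing $x_{ij}$ moves the pair of sums in step 2 by $|y_{ij}|+|y_{ij}-1|=1/\eta'$ in $\ell_1$ norm. Step 2 is thus a Laplace mechanism with budget $m^{-1/3}$, and privacy follows by adaptive composition [2].

In (3), step 3 replaces the coefficient of $z_{ij}$ by $\partial_if(x_{\cdot j})-\lambda_i(x_{ij})$. The mean squared error is therefore $\sum_jv_\lambda(x_{\cdot j})+O(m^{2/3})$. The remainder covers the Laplace noise and the change from $\epsilon$ to $\epsilon'$.

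The function $\mathbb E_Pv_\lambda$ is convex in $\lambda$ and linear in $P$. By the minimax theorem, $\min_\lambda\max_wv_\lambda(w)=\max_P\min_\lambda\mathbb E_Pv_\lambda$. The inner minimum is attained at $\lambda_i(w_i)=\mathbb E_P[\partial_if\mid w_i]$, which gives (1). ∎

### 4.3 What a Longer Seed Allows

The next construction combines random-sign sketches [17] with noisy block sums [11]. We include it to show that the lower bound needs a restriction on the seed.

**Proposition 4.3.** *Let $\epsilon\le1$ and $m\ge\max\{2,\epsilon^{-2}\}$. With $O(n\log m)$ shared bits, a pure $\epsilon$-differentially private protocol has risk $O_{n,f}(m\epsilon^{-2(n-1)})$.*

*Proof.* Spend $\epsilon/2$ on bit flipping. By Proposition 4.1 this handles all monomials of $f$ of degree below $n$. It remains to estimate $\sum_j\prod_ix_{ij}$.

Take independent uniform $\omega_1,\dots,\omega_{n-1}\in\{\pm1\}^m$, and let $\omega_n$ be their entrywise product. Split the positions into at most $2m\epsilon^2$ blocks of size at most $\lceil\epsilon^{-2}\rceil$. For each block $I$, owner $i$ publishes $Y_{iI}=\sum_{j\in I}\omega_{ij}x_{ij}+\mathrm{Laplace}(2/\epsilon)$.

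The expectation of $\prod_i\omega_{ij_i}$ is 1 if $j_1=\dots=j_n$ and 0 otherwise. Hence $\sum_I\prod_iY_{iI}$ is unbiased. Its terms are independent, and each has second moment $O_n(\epsilon^{-2n})$ by the inequalities of Hölder and Khintchine. The first two moments of the estimator have degree at most four in each of $\omega_1,\dots,\omega_{n-1}$. Each of these vectors can therefore be taken four-wise independent, which costs $O(\log m)$ bits [17]. ∎

## 5 Lower Bounds

We start with three tools. The first is a one-bit Fisher information bound of a familiar kind. The second is an elementary matrix inequality. Both are proved in the appendix.

**Lemma 5.1 (Information about one bit).** *Let $y\in\{0,1\}^m$ have independent bits, with $\mathbb Ey_j=\theta\in(0,1)$. Let $a$ be an $(\epsilon,\delta)$-differentially private message about $y$, and put $s=\mathbb E[y_j-\theta\mid a]/(\theta(1-\theta))$. Then*
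$$\mathbb Es^2\le\frac1{\sigma^2+\theta(1-\theta)}+\frac{2\delta}{\theta(1-\theta)} .$$

**Lemma 5.2 (Entrywise products).** *Let $U_1,\dots,U_k$ be positive definite, with every diagonal entry of every $U_i^{-1}$ at most $1/v$. Then every diagonal entry of every $U_i$ is at least $v$. If $k\ge2$, then $U_1\circ\dots\circ U_k\succeq v^kI$.*

The last assertion fails for $k=1$. This is why first-order terms are special in (1).

The *maximal correlation* of $(X,Y)$ is the supremum of $\mathbb E[\phi(X)\phi'(Y)]$ over centered real functions with second moment at most 1.

**Theorem 5.3 (Witsenhausen [18]).** *If the pairs $(X_j,Y_j)$, $j\le m$, are independent, then the maximal correlation of $((X_j)_j,(Y_j)_j)$ is the largest maximal correlation of a single pair.*

### 5.1 A Variance Bound for Independent Bits

In Sections 5.1 and 5.2, we fix $n,\epsilon,f$ and a protocol of risk $R\le V(f)m$. The letter $C$ denotes constants that depend only on $n,\epsilon,f$. Fix $\gamma,\tau,\zeta\in(0,1/4)$, and assume $\delta\le\gamma\tau/4$.

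Let $P$ attain (1). Define
$$d_S=\partial_Sf\quad(|S|\ge2),\qquad d_{\{i\}}(w)=\partial_if(w)-\mathbb E_P[\partial_if\mid w_i].$$
Then $V(f)=\sum_{S\ne\emptyset}\sigma^{2|S|}\,\mathbb E_P\|d_S\|^2$.

An index $\ell=(r,k)\in L=[N]\times[K]$ selects a seed and an output coordinate. Thus $F^\ell$, $f^\ell$ and $d_S^\ell$ are the $k$th coordinates of $F^r$, $f$ and $d_S$. We omit the superscript when $\ell$ is fixed.

For $b\in\{0,1\}^{n\times m}$ and $g\in\mathbb R^{n\times m}$, let $\mathbb E_{b,g}$ refer to running the protocol on independent bits with means
$$\theta_{ij}=2\tau+(1-4\tau)b_{ij}+\tau\sin(g_{ij}/\tau).$$
These satisfy $\theta_{ij}\in[\tau,1-\tau]$ and $|\theta_{ij}-b_{ij}|\le3\tau$. Write $\theta'_{ij}=\cos(g_{ij}/\tau)$. The *bias*
$$B^\ell(b,g)=\mathbb E_{b,g}F^\ell-\Sigma_{f^\ell}(\theta)$$
is a trigonometric polynomial in $g$.

The columns of $x$ are independent, and column $j$ equals $b_{\cdot j}$ with probability at least $1-3n\tau$. Hence $\Sigma_f(x)$ has mean $\Sigma_f(\theta)$ and total variance at most $C\tau m$. Jensen's inequality and the triangle inequality in $L^2$ give, for all $b,g$,
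$$\frac1N\sum_\ell (B^\ell)^2\le R,\qquad\frac1N\sum_\ell\operatorname{Var}_{b,g}F^\ell\le R+C\sqrt\tau\,m .\tag{4}$$

The score of $x_i$ with respect to $g_i$ is the vector $\xi_i$ with entries $\theta'_{ij}(x_{ij}-\theta_{ij})/(\theta_{ij}(1-\theta_{ij}))$. For the seed of $\ell$, put
$$s_i=\mathbb E_{b,g}[\xi_i\mid a_i],\qquad M_i=\mathbb E_{b,g}[s_is_i^{\mathsf T}].$$
The matrix $M_i$ depends on $(b,g)$ only through $(b_i,g_i)$. It satisfies $0\preceq M_i\preceq\operatorname{Cov}\xi_i\preceq(2/\tau)I$. By Lemma 5.1, its diagonal entries are at most $\sigma^{-2}+\gamma$.

Let $\bar M_i$ be the average of $M_i$ over $g_i\sim\mathcal N(0,\tau^4I)$, and define
$$U_i=(\bar M_i+\gamma I)^{-1},\qquad W_i=U_iM_iU_i,\qquad\bar W_i=U_i\bar M_iU_i\preceq U_i .$$
The matrices $U_i$ and $\bar W_i$ depend only on $\ell$ and $b_i$. Write $U_S,W_S,\bar W_S$ for the entrywise products over $i\in S$. With $\Lambda=(2/(\gamma^2\tau))^n$, we have
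$$\|U_i\|\le1/\gamma,\qquad\|W_i\|,\ \|\bar W_i\|\le\Lambda^{1/n}.\tag{5}$$
With $\bar\sigma^2=(\sigma^{-2}+2\gamma)^{-1}$, Lemma 5.2 gives
$$(U_i)_{jj}\ge\bar\sigma^2,\qquad U_S\succeq\bar\sigma^{2|S|}I\quad(|S|\ge2).\tag{6}$$

Let $D_{ij}$ be the derivative in $g_i$ along the $j$th column of $U_i$, and let $D_{S,j}=\prod_{i\in S}D_{ij}$. Finally, define $c_S\in\mathbb R^m$ by $c_{S,j}=\partial_Sf^\ell(\theta_{\cdot j})\prod_{i\in S}\theta'_{ij}$.

**Lemma 5.4 (Variance bound).** *For all $\ell,b,g$ and all vectors $e_S\in\mathbb R^m$,*
$$\operatorname{Var}_{b,g}F^\ell\ \ge\ 2\sum_{S\ne\emptyset}\sum_je_{S,j}D_{S,j}B^\ell+\sum_{S\ne\emptyset}\big(2c_S^{\mathsf T}U_Se_S-e_S^{\mathsf T}W_Se_S\big).$$

*Proof.* Put $T_S=\sum_je_{S,j}\prod_{i\in S}(U_is_i)_j$ and $T=\sum_{S\neq\emptyset}T_S$. The vectors $s_i$ are independent and centered. So the $T_S$ are centered and orthogonal, and $\mathbb E_{b,g}T_S^2=e_S^{\mathsf T}W_Se_S$.

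Differentiating the law of $x$ once in each row $i\in S$ multiplies it by the corresponding scores. The rows remain independent given the messages. Therefore
$$D_{S,j}\,\mathbb E_{b,g}F^\ell=\mathbb E_{b,g}\Big[F^\ell\prod_{i\in S}(U_i\xi_i)_j\Big]=\mathbb E_{b,g}\Big[F^\ell\prod_{i\in S}(U_is_i)_j\Big].$$
Each summand of $\Sigma_{f^\ell}(\theta)$ involves a single column, so $D_{S,j}\Sigma_{f^\ell}(\theta)=(U_Sc_S)_j$. Substitute these identities into $\operatorname{Var}F^\ell\ge2\mathbb E[F^\ell T]-\mathbb ET^2$. ∎

### 5.2 The Hard Distribution

We now choose $(b,g)$ at random. The owners must be correlated enough for the bias term in Lemma 5.4 to average out. They must also be so weakly correlated that their matrices $W_i$ cannot align with one another.

Let $\kappa=\gamma\tau^2/\sqrt{|L|}$, $\chi(t)=e^{-\zeta t^2/2}$ and $\psi(t)=t\chi(t)-\chi'(t)$. The function $\psi$ is odd and bounded. For a standard Gaussian $h$, and smooth $\phi$ with $\phi$ and $\phi'$ bounded, integration by parts gives
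$$\mathbb E[\psi(h)\phi(h)]=\mathbb E[\chi(h)\phi'(h)].\tag{7}$$

For $\rho\in[-\rho_0,\rho_0]^L$, $w$ in the support of $P$, and $h=(h_i^\ell)\in\mathbb R^{[n]\times L}$, put
$$q_\rho(w,h)=1+\sum_{\ell\in L}\rho_\ell\sum_{S\ne\emptyset}\kappa^{-|S|}\,d_S^\ell(w)\prod_{i\in S}\psi(h_i^\ell).$$
Take $\rho_0=c_0N^{-1-n/2}$, where $c_0>0$ is independent of $m$ and $N$ and is small enough that $|q_\rho-1|\le\zeta$. Since $\psi$ is odd, $q_\rho$ is a probability density with respect to $P\otimes\mathcal N(0,I)$.

The prior is drawn in three steps.

1. Draw the $\rho_\ell$ independently, with density $\rho_0^{-1}\cos^2(\pi t/(2\rho_0))$ on $[-\rho_0,\rho_0]$.
2. Given $\rho$, draw the columns $(b_{\cdot j},h_{\cdot j})$, $j\le m$, independently with density $q_\rho$. This gives vectors $h_i^\ell\in\mathbb R^m$.
3. With fresh independent $z_i\sim\mathcal N(0,I_m)$, set
$$g_i=\kappa\sum_\ell U_i^\ell h_i^\ell+\Big(\tau^4I-\kappa^2\sum_\ell(U_i^\ell)^2\Big)^{1/2}z_i .$$

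The square root exists by (5) and the choice of $\kappa$. For the rest of this subsection, $\mathbb E$ refers to this prior. We write $h_i$ and $h_{ij}$ for the collections $(h_i^\ell)_\ell$ and $(h_{ij}^\ell)_\ell$.

**Lemma 5.5 (Marginals).** *Given $\rho$, the columns of $b$ are independent with law $P$. Given $(\rho,b_i)$, the collection $h_i$ is standard Gaussian, and $g_i\sim\mathcal N(0,\tau^4I)$.*

*Proof.* Integrating $q_\rho$ over all of $h$ gives 1. Integrating over the other owners' coordinates of $h$ removes every term with $S\ne\{i\}$. Averaging over $w$ given $w_i$ then removes the terms with $S=\{i\}$, because $\mathbb E_P[d_{\{i\}}\mid w_i]=0$. The matrices $U_i^\ell$ are determined by $b_i$, so the law of $g_i$ follows from step 3. ∎

We apply Lemma 5.4, for each outcome of the prior, with
$$e^\ell_{S,j}=\frac{d_S^\ell(b_{\cdot j})\prod_{i\in S}\chi(h_{ij}^\ell)}{q_\rho(b_{\cdot j},h_{\cdot j})}.$$

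**Lemma 5.6 (The bias term).**
$$\Big|\frac1N\sum_\ell\mathbb E\sum_{S\neq\emptyset}\sum_je^\ell_{S,j}D^\ell_{S,j}B^\ell\Big|\le\frac{\pi\sqrt{KR}}{\rho_0}.$$

*Proof.* The function $\bar B^\ell(\rho)=\mathbb E[B^\ell(b,g)\mid\rho]$ is a polynomial in $\rho$. Differentiating the product of the $m$ column densities gives
$$\frac{\partial\bar B^\ell}{\partial\rho_\ell}=\sum_{S\ne\emptyset}\sum_j\mathbb E\Big[B^\ell\,\frac{\kappa^{-|S|}d_S^\ell(b_{\cdot j})\prod_{i\in S}\psi(h_{ij}^\ell)}{q_\rho(b_{\cdot j},h_{\cdot j})}\ \Big|\ \rho\Big].$$
In term $j$, the denominator cancels the density of column $j$, so $h_{\cdot j}$ is integrated against the standard Gaussian law. Apply (7) to $h_{ij}^\ell$ for each $i\in S$. By step 3, the derivative in $h_{ij}^\ell$ acts on $B^\ell$ as $\kappa D^\ell_{ij}$. Hence
$$\frac{\partial\bar B^\ell}{\partial\rho_\ell}=\mathbb E\Big[\sum_{S\ne\emptyset}\sum_je_{S,j}^\ell D_{S,j}^\ell B^\ell\ \Big|\ \rho\Big].$$

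The density of $\rho_\ell$ vanishes at $\pm\rho_0$ and has Fisher information $\pi^2/\rho_0^2$. Integration by parts and Cauchy–Schwarz give
$$\Big|\mathbb E\,\frac{\partial\bar B^\ell}{\partial\rho_\ell}\Big|\le\frac{\pi}{\rho_0}\big(\mathbb E(B^\ell)^2\big)^{1/2}.$$
Sum over the $NK$ indices $\ell$, and use Cauchy–Schwarz and (4). ∎

**Lemma 5.7 (The quadratic terms).** *For every $\ell$ and every nonempty $S$,*
$$\mathbb E\big[2c_S^{\mathsf T}U_Se_S-e_S^{\mathsf T}W_Se_S\big]\ge m\,\bar\sigma^{2|S|}\,\mathbb E_P(d_S^\ell)^2-C(\gamma^{-n}\tau+\Lambda\zeta)\,m .$$

*Proof.* Define $d,d^+\in\mathbb R^m$ by $d_j=d^\ell_S(b_{\cdot j})$ and $d_j^+=\partial_Sf^\ell(b_{\cdot j})$. All entries of $c_S,e_S,d,d^+$ are bounded by $C$. We have
$$|\theta_{ij}-b_{ij}|\le3\tau,\quad|1-\theta'_{ij}|\le|g_{ij}|/\tau,\quad|1-\chi(t)|\le\zeta t^2/2,\quad|1-1/q_\rho|\le2\zeta .$$
With Lemma 5.5, these give $\mathbb E\|c_S-d^+\|^2\le C\tau^2m$ and $\mathbb E\|e_S-d\|^2\le C\zeta^2m$. By (5), replacing $c_S$ by $d^+$ and $e_S$ by $d$ changes the expectation by at most $C(\gamma^{-n}\tau+\Lambda\zeta)m$. It remains to prove
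$$\mathbb E\big[2(d^+)^{\mathsf T}U_Sd-d^{\mathsf T}W_Sd\big]\ge\bar\sigma^{2|S|}\,\mathbb E\|d\|^2-C\Lambda\zeta m.\tag{8}$$

*Case $|S|\ge2$.* Here $d^+=d$. In $\mathbb E[d^{\mathsf T}W_Sd]$, replace the factors $W_i$ by $\bar W_i$ one at a time. The change at owner $i$ is $\mathbb E\langle W_i-\bar W_i,Y\rangle$, where $Y=\operatorname{diag}(d)\,Z\operatorname{diag}(d)$ and $Z$ is the entrywise product of the other factors. There is at least one other factor, so (5) gives
$$\|W_i-\bar W_i\|_F\le\Lambda^{1/n}\sqrt m,\qquad\|Y\|_F\le C\Lambda^{1-1/n}\sqrt m .$$

Condition on $(\rho,b_i)$. Average $W_i$ over $z_i$, and $Y$ over the other vectors $z_{i'}$. This preserves the expectation and both norm bounds. Now $W_i-\bar W_i$ is a function of $(h_{ij})_j$, and it is centered by Lemma 5.5. The matrix $Y$ is a function of $(o_j)_j$, where $o_j$ lists the other owners' entries of $b$ and $h$ in column $j$.

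The pairs $(h_{ij},o_j)$ are independent. Each has density $q_\rho$ with respect to a product measure. Its first marginal has density 1, and its second has density in $[1-\zeta,1+\zeta]$. Its density with respect to the product of its marginals therefore lies in $[1-3\zeta,1+3\zeta]$. By Cauchy–Schwarz, its maximal correlation is at most $3\zeta$.

Apply Theorem 5.3 to each matrix entry, and sum using Cauchy–Schwarz. This gives $|\mathbb E\langle W_i-\bar W_i,Y\rangle|\le C\Lambda\zeta m$. The Schur product theorem gives $\bar W_S\preceq U_S$. So the left side of (8) is at least $\mathbb E[d^{\mathsf T}U_Sd]-C\Lambda\zeta m$, and (6) finishes this case.

*Case $S=\{i\}$.* Given $b_i$, the $d_j$ are independent and centered. Let $\nu_j$ be their variances. Both $U_i$ and $d^+-d$ are determined by $b_i$, so
$$\mathbb E[(d^+)^{\mathsf T}U_id]=\mathbb E\sum_j(U_i)_{jj}\nu_j .$$

Next condition on $(\rho,b_i,h_i,z_i)$, which determines $W_i$. The columns of $b$ remain independent. Column $j$ has density in $[1-\zeta,1+\zeta]$ with respect to $P(\cdot\mid w_i=b_{ij})$. So $d_j$ has mean at most $C\zeta$ in absolute value, and variance at most $\nu_j+C\zeta$. Thus
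$$\mathbb E[d^{\mathsf T}W_id]\le\mathbb E\sum_j(W_i)_{jj}\nu_j+C\Lambda\zeta m\le\mathbb E\sum_j(U_i)_{jj}\nu_j+C\Lambda\zeta m,$$
where the last step uses $\mathbb E[W_i\mid b_i]=\bar W_i\preceq U_i$. Since $(U_i)_{jj}\ge\bar\sigma^2$ and $\mathbb E\sum_j\nu_j=\mathbb E\|d\|^2$, inequality (8) follows. ∎

**Theorem 5.8 (Main theorem).** *Fix $n,\epsilon,f$. Let $\delta_m\to0$ and $N_m=o(m^{1/(n+2)})$. The risks $R_m$ of any non-interactive $(\epsilon,\delta_m)$-differentially private protocols for $\Sigma_f$ with $N_m$ seeds satisfy*
$$\liminf_{m\to\infty}R_m/m\ \ge\ V(f).$$
*Together with Theorem 4.2, the optimal risk is $(V(f)+o(1))m$.*

*Proof.* We need only consider those $m$ with $R_m\le V(f)m$. Fix $\gamma,\tau,\zeta$. For large $m$ we have $\delta_m\le\gamma\tau/4$. Average Lemma 5.4 over the prior, sum over $\ell$, and divide by $N_m$. By (4) and Lemmas 5.6 and 5.7,
$$\frac{R_m}m\ge\sum_{S\ne\emptyset}\bar\sigma^{2|S|}\,\mathbb E_P\|d_S\|^2-C\big(\sqrt\tau+\gamma^{-n}\tau+\Lambda\zeta\big)-\frac{C\,N_m^{1+n/2}}{c_0\sqrt m}.$$
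The last term vanishes as $m\to\infty$. Then let $\zeta\to0$, $\tau\to0$ and $\gamma\to0$, in that order. The sum tends to $V(f)$. ∎

### 5.3 Finite Sizes

We now assume pure privacy and private coins, and let $n$ and $m$ be arbitrary. Encode bits as signs. Then
$$\Pi=\sum_t(-1)^t\Phi_t=\sum_j\prod_ix_{ij}.$$
We describe the privacy of a mechanism by its parameter $\eta$ instead of $\epsilon$.

**Lemma 5.9 (Reduction to two owners).** *A private-coin protocol for $\Pi$ yields a private-coin two-owner protocol for $\langle x,y\rangle$ on $\{\pm1\}^m$. It has the same worst-case error guarantees, and privacy parameters $\eta$ and $\eta^{n-1}$.*

*Proof.* The second owner draws $x_2,\dots,x_n$ uniformly subject to having entrywise product $y$, and sends all their messages. For fixed messages, the resulting density is the convolution on the group $\{\pm1\}^m$ of the $n-1$ individual densities.

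Let $\mathcal D_j^\pm p(x)=p(x)\pm p(x^{(j)})$, where $x^{(j)}$ is $x$ with entry $j$ negated. Privacy with parameter $\eta$ says that $|\mathcal D_j^-p|\le\eta\,\mathcal D_j^+p$ for every $j$ and almost every message. Since
$$\mathcal D_j^\pm(p*p')=\tfrac12(\mathcal D_j^\pm p)*(\mathcal D_j^\pm p'),$$
the parameters multiply under convolution. ∎

Let $a,a'$ be the two messages, and let $F(a,a')$ be square-integrable. For $(u,v)\in[-1,1]^{2m}$, draw $x,y$ with independent entries and means $u,v$. Define
$$B(u,v)=\mathbb EF-\langle u,v\rangle,\qquad H=\mathbb E[F\,(x-u)(y-v)^{\mathsf T}],$$
$$F^\circ=F-\mathbb E[F\mid a]-\mathbb E[F\mid a']+\mathbb EF,\qquad C_u=\operatorname{diag}(1-u_j^2).$$
Let $\Omega(u,v)=\sum_j(\omega(u_j)+\omega(v_j))$, where $\omega(t)=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t)$. This function satisfies $t^2/2\le\omega(t)\le t^2$ and $\omega''(t)=1/(1-t^2)$.

The next lemma uses the barrier argument familiar from maximum principles for harmonic functions.

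**Lemma 5.10.** *Let $\lambda>0$. At any local maximum of $B-\lambda\Omega$ on the cube,*
$$\|H-C_uC_v\|_*\le\lambda m,\qquad\mathbb E(F^\circ)^2\ge m\eta^{-2n}\big(1-\lambda-2\Omega/m\big)_+^3 .$$

*Proof.* The point is interior, because $\omega'(t)\to\pm\infty$ as $t\to\pm1$. Put $D=\operatorname{diag}(C_u,C_v)$. The second-order condition gives $\lambda D-D(\nabla^2B)D\succeq0$.

Since $B$ is multilinear, its Hessian has zero diagonal. Each diagonal $m\times m$ block of this positive semidefinite matrix thus has trace at most $\lambda m$. The off-diagonal block is $C_uC_v-H$, because $H=C_u(\nabla_u\nabla_v\mathbb EF)C_v$. A Gram factorization writes this block as $X^{\mathsf T}Y$ with $\|X\|_F^2,\|Y\|_F^2\le\lambda m$, which proves the first claim. It follows that
$$\|H-I\|_*\le\lambda m+\|u\|^2+\|v\|^2\le\lambda m+2\Omega .$$

Put $\mu=\mathbb E[x\mid a]-u$ and $\mu'=\mathbb E[y\mid a']-v$. With $t=(1-u_j^2)/4\le1/4$, Lemma 5.1 gives $\mathbb E\mu_j^2\le4t^2/(\sigma^2+t)\le\eta^2$. Hence $\mathbb E\|\mu\|^2\le m\eta^2$, and likewise $\mathbb E\|\mu'\|^2\le m\eta^{2(n-1)}$.

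The identity $H=\mathbb E[\mu(a)F^\circ(a,a')\mu'(a')^{\mathsf T}]$ writes $H$ as a product of three Hilbert–Schmidt operators. Let $\varsigma_j$ be its singular values. Hölder's inequality for singular values, $\|XYZ\|_{2/3}\le\|X\|_2\|Y\|_2\|Z\|_2$ [3], gives
$$\Big(\sum_j\varsigma_j^{2/3}\Big)^3\le m^2\eta^{2n}\,\mathbb E(F^\circ)^2 .$$
Finally, $\varsigma^{2/3}\ge1-|\varsigma-1|$, and Mirsky's inequality [3] gives $\sum_j|\varsigma_j-1|\le\|H-I\|_*$. ∎

**Theorem 5.11.** *For all $n\ge2$, $m\ge1$ and $\epsilon>0$, the optimal risk $R^*$ for $\Pi$ among pure private-coin protocols satisfies*
$$m(\eta^{-2n}-1)-\frac{16\,m\eta^{-2n}}{(m\eta^{2n})^{1/4}}\ \le\ R^*\ \le\ m(\eta^{-2n}-1).$$

*Proof.* In the $\{0,1\}$ encoding, $|\partial_Sf|=2^{|S|}$. Since $1+4\sigma^2=\eta^{-2}$, Proposition 4.1 gives the upper bound.

For the lower bound, take a protocol of risk $R\le m\eta^{-2n}$, apply Lemma 5.9, and let $F$ be the output. Put $\lambda=2(m\eta^{2n})^{-1/4}$. Then $|B|\le\sqrt R\le\lambda^2m/4$. At a global maximum of $B-\lambda\Omega$, comparison with the origin gives $2\Omega\le\lambda m$.

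The error $F-\langle x,y\rangle$ is a function of the independent pairs $(x,a)$ and $(y,a')$. Centering it in both pairs is an orthogonal projection, and yields $F^\circ-\langle x-u,y-v\rangle$. By Lemma 5.10,
$$R\ge\mathbb E(F^\circ)^2-2\operatorname{tr}H+\operatorname{tr}(C_uC_v)\ge m\eta^{-2n}(1-2\lambda)_+^3-m-2\lambda m .$$
The right side is at least $m(\eta^{-2n}-1)-8\lambda m\eta^{-2n}$. ∎

**Theorem 5.12.** *Suppose $m\ge2^{24}$ and $\eta^{-n}\ge2^8$, and let $\Delta=\min\{2^{-10}m,\ 2^{-6}\sqrt m\,\eta^{-n}\}$. For every pure private-coin protocol for $\boldsymbol\Phi$, there is an input on which the $\ell_1$ error is at least $\Delta$ with probability more than $1/3$. In that event some count has error at least $\Delta/(n+1)$.*

*Proof.* Suppose not. Then $\Pi$ can be estimated with error below $\Delta$, with probability at least $2/3$, on every input. Apply Lemma 5.9, and put
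$$F=32\Delta\cdot\Pr[\text{estimate}>0\mid a,a'].$$
We have $\operatorname{Var}\langle x,y\rangle\le m\le\Delta^2/16$. By Chebyshev's inequality, $\mathbb EF\ge20\Delta$ when $\langle u,v\rangle=2\Delta$, and $\mathbb EF\le12\Delta$ when $\langle u,v\rangle=-2\Delta$.

Maximize $B-\Omega/4$ over the part of the cube where $\langle u,v\rangle\ge-2\Delta$. Where this constraint is tight, the value is at most $14\Delta$. At $u=v=\sqrt{2\Delta/m}\,\mathbf 1$, it is at least $17\Delta$. The maximizer is therefore a local maximum on the cube.

In this region $B\le34\Delta$, so the maximizer has $\Omega\le68\Delta\le m/8$. Lemma 5.10 with $\lambda=1/4$ gives
$$m\eta^{-2n}/8\le\mathbb E(F^\circ)^2\le\operatorname{Var}F\le256\Delta^2\le m\eta^{-2n}/16,$$
a contradiction. ∎

## 6 Evaluation of the Constant

Let $f_t(w)=\mathbf 1[|w|=t]$ and $f=(f_0,\dots,f_n)$, so that $\Sigma_f=\boldsymbol\Phi$. Differentiating $\sum_tf_t(w)X^t=\prod_i(1+(X-1)w_i)$ gives, for $w\in\{0,1\}^n$,
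$$\sum_t\partial_Sf_t(w)X^t=(X-1)^{|S|}X^{|w_{[n]\setminus S}|}.\tag{9}$$
By symmetry, the plug-in estimator is a linear function of $\boldsymbol\Psi$. It is unbiased, so it equals $A^{-1}\boldsymbol\Psi$.

**Corollary 6.1 (The incidence vector).** *With $\Gamma_n$ as in (2), we have $V_0(f)=\Gamma_n$ and*
$$\Big(1-\frac1{2n}\Big)\Gamma_n\le\Gamma_n-\sigma^2\le V(f)\le\Gamma_n .$$

*Proof.* By (9), $\|\partial_Sf(w)\|^2=\binom{2|S|}{|S|}$ for every $w$. Hence $V_0(f)=\Gamma_n$, and
$$V(f)=\Gamma_n-\sigma^2\min_P\sum_i\mathbb E_P\big\|\mathbb E_P[\partial_if\mid w_i]\big\|^2 .$$
For uniform $P$, the conditional mean is the coefficient vector of $(X-1)((1+X)/2)^{n-1}$. Put $\alpha_k=4^{-k}\binom{2k}k=\frac1\pi\int_0^\pi\cos^{2k}\phi\,d\phi$. By Parseval's identity, this vector has squared norm
$$4(\alpha_{n-1}-\alpha_n)=2\alpha_{n-1}/n\le1/n .$$
So $V(f)\ge\Gamma_n-\sigma^2$. Also $\Gamma_n\ge2n\sigma^2$. ∎

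The asymptotic formula in (2) follows by Laplace's method from $1+\Gamma_n=\frac1\pi\int_0^\pi(1+4\sigma^2\sin^2\phi)^n\,d\phi$.

As an example, take five owners and $\epsilon=\ln3$. Then $\sigma^2=3/4$ and $\Gamma_5\approx296.2$. No private-coin protocol lowers the asymptotic risk of $A^{-1}\boldsymbol\Psi$ by even $0.3\%$.

**Corollary 6.2 (Single counts).** *For every $t$,*
$$V_0(f_t)-n\sigma^2\le V(f_t)\le V_0(f_t),\qquad V_0(f_t)\ge(1+\sigma^2)^n-1 .$$
*The last inequality is an equality for $t=0$ and $t=n$.*

*Proof.* We have $V\le V_0$ because centering does not increase second moments. For the lower bound, take $P$ to be a point mass at a maximizer in $V_0(f_t)$, and use $|\partial_if_t|\le1$.

By (9), $|\partial_Sf_t(w)|=\binom{|S|}{|w_S|}\ge1$ when $|w|=t$. For $t\in\{0,n\}$, all derivatives have absolute value at most 1. ∎

Since $\sigma^2\sim\epsilon^{-2}$ as $\epsilon\to0$, each of these constants has order $\epsilon^{-2n}$ for fixed $n$. By Theorem 5.8 and Proposition 4.3, for fixed $n$ and sufficiently small fixed $\epsilon$, the number of shared bits needed to lower any of them is $\Theta(\log m)$.

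## 7 Conclusion

For a fixed number of owners who sanitize independently, (1) is the exact asymptotic risk per position. In this model, the factor $\eta^{-n}$ in the upper bound of [1] has the right base for worst-case inputs, and a change of mechanism gains very little. Even the $n$-wise inner product alone has root mean squared error growing like $(1+\sigma^2)^{n/2}\sqrt m$, when $m$ is large in terms of $n$.

We have not shown that the exponent $1/(n+2)$ in the seed condition is sharp. We also give no explicit convergence rate in Theorem 5.8 for general $f$.

## A Information about One Bit

*Proof of Lemma 5.1.* Let $p_0,p_1$ be the densities of $a$ given $y_j=0$ and $y_j=1$, and let $p=(1-\theta)p_0+\theta p_1$. Bayes' rule gives $s=(p_1-p_0)/p$. The other bits are independent of $y_j$, so privacy implies $\int(p_1-e^\epsilon p_0)_+\le\delta$, and likewise with $p_0$ and $p_1$ exchanged.

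Put
$$\beta_1=\frac{e^\epsilon-1}{1+(e^\epsilon-1)\theta},\qquad\beta_0=\frac{e^\epsilon-1}{1+(e^\epsilon-1)(1-\theta)}.$$
Then $p_1-e^\epsilon p_0=p\,(1+(e^\epsilon-1)\theta)(s-\beta_1)$, so $\mathbb E(s-\beta_1)_+\le\delta$. Symmetrically, $\mathbb E(-s-\beta_0)_+\le\delta$.

The numbers $s$, $\beta_1$ and $-\beta_0$ all lie in $[-1/(1-\theta),1/\theta]$, an interval of length $1/(\theta(1-\theta))$. Therefore
$$(s-\beta_1)(s+\beta_0)\le\frac{(s-\beta_1)_++(-s-\beta_0)_+}{\theta(1-\theta)}.$$
Take expectations, using $\mathbb Es=0$ and $\beta_0\beta_1=1/(\sigma^2+\theta(1-\theta))$. ∎

## B Entrywise Products

*Proof of Lemma 5.2.* Suppose $U_i=TT^{\mathsf T}$ with $T$ triangular, either upper or lower. Then
$$1/v\ge(U_i^{-1})_{jj}\ge(T^{-1})_{jj}^2=T_{jj}^{-2}.$$
Hence $(U_i)_{jj}\ge T_{jj}^2\ge v$.

Choose Cholesky factorizations $U_1=T_1T_1^{\mathsf T}$ with $T_1$ lower triangular, and $U_2=T_2T_2^{\mathsf T}$ with $T_2$ upper triangular. For any vector $d$, the matrix $T_1^{\mathsf T}\operatorname{diag}(d)T_2$ is upper triangular, with diagonal entries $(T_1)_{jj}d_j(T_2)_{jj}$. So
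$$d^{\mathsf T}(U_1\circ U_2)d=\|T_1^{\mathsf T}\operatorname{diag}(d)T_2\|_F^2\ge v^2\|d\|^2 .$$
For $k>2$, induction and the Schur product theorem give $U_1\circ\dots\circ U_k\succeq v^{k-1}I\circ U_k\succeq v^kI$. ∎
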